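# Collapse, Explosion and a One-Third Gradient Threshold in Residual Networks with Anticorrelated Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized residual network is expected to act as the identity below a critical residual scale, and its hidden states and gradients are expected to explode together above it. This paper shows that the picture fails when the weights are fractional Gaussian noise across layers with Hurst index $H<1/2$, and determines what replaces it. Consider a ReLU or leaky ReLU network with one matrix per block, depth $L$, width $d$ and residual scale $\lambda$, and put $h=\max\{H,1/4\}$. Outside the identity regime, the hidden states undergo a second transition at the depth-independent scale $\lambda=d^{-h/(1-2h)}$. Below it the activations collapse exponentially along an explicit deterministic flow. Above it they explode at rate $\lambda^{1/h+o(1)}$ per layer. Gradients have a threshold of their own, which for $d\ge L^2$ is $\lambda=L^{-\max\{H,1/3\}}$. For $H<1/3$ there is consequently a range of scales in which the forward pass converges to the identity while the squared gradient norm grows like $\exp((\Gamma+o(1))\lambda^3L)$, with an explicit constant $\Gamma$.

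## 1 Introduction

A residual network at initialization composes many small random maps, each multiplied by a scale factor. If the factor is too small, the network is close to the identity. If it is too large, hidden states and gradients are expected to explode. Where the change occurs depends on how the weights are correlated across layers.

Marion et al. (2025) proved this picture for independent weights, with the transition at $L^{-1/2}$ for both hidden states and gradients. They also experimented with fractional Gaussian weights. The observed transition from identity to explosion was near $L^{-H}$ for $H>1/2$ and appeared to stay at $L^{-1/2}$ for $H<1/2$. For $H>1/2$, Benning et al. (2026) identified the limit at scale $L^{-H}$, proved the identity limit below it, and left blow-up above it as a conjecture. Neither paper proves a result for $H<1/2$, where distinct layers are negatively correlated.

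Consider the network
$$
x_{k+1}=x_k+\lambda V_k\,\sigma(x_k),\qquad 0\le k<L,\qquad x_k\in\mathbb R^d, \tag{1.1}
$$
which is the architecture called res-1 by Marion et al. We ask two questions for $H<1/2$. Does the network explode as soon as it ceases to be the identity? Do gradients become unstable at the same scale as hidden states? The martingale methods used for independent weights do not apply directly, nor does the Young integration used for $H>1/2$. Moreover, the first question concerns scales at which the state changes by exponentially large factors, so a limit theorem on a bounded time interval cannot answer it.

Both answers are negative, and we locate the actual transitions.

First, we determine when the network collapses and when it explodes, at every polynomial width. The collapse rate is exact to leading order for ReLU and linear networks, and the explosion rate is exact in its exponent. At fixed width, no scale $\lambda=L^{-\beta}$ with $\beta>0$ causes explosion. This holds even under the nondegeneracy condition on $\sigma$ that Marion et al. use to prove explosion for independent weights.

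Second, we find the gradient threshold of wide networks and, for $H<1/3$, the exact growth constant throughout the range where the forward pass is still the identity. For $H<1/3$, no exponent $\beta$ gives a wide ReLU network both a nontrivial forward pass and bounded gradients.

Two lines of earlier work are relevant. On the network side, besides the papers above, Hayou and Yang (2023) showed that the width and depth limits commute for independent weights. On the stochastic side, the contracting drift below is a correction of the kind discovered by Wong and Zakai (1965). We extract it by expanding to second order on each mesh interval and isolating the mean of the quadratic term, as Lee et al. (2026) do for Volterra equations. The remainder is estimated in the controlled-path form of Gubinelli (2004). The index $1/4$ is the known barrier for the Lévy area of fractional Brownian motion (Coutin and Qian, 2002; Unterberger, 2008; Deya and Schott, 2018). We also use Gaussian conditioning as in Bolthausen (2014) and Bayati and Montanari (2011). To make it effective when depth far exceeds width, we write the weights as sums of independent matrices, each of which the network uses only twice.

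Section 2 treats hidden states. Section 3 prepares the analysis of backpropagation, Section 4 proves the gradient theorem, and Section 5 concludes.

## 2 Collapse and Explosion of Hidden States

### 2.1 Networks with Anticorrelated Weights

On $\mathbb R^d$ we use $\langle x,y\rangle=d^{-1}\sum_i x^iy^i$ and the associated norm $\|\cdot\|$. Unnormalized Euclidean norms are written $|\cdot|$. The $d^2$ entries of $(V_k)_k$ are independent centered stationary Gaussian sequences with covariance $\rho(m)/d$ at lag $m$, where
$$
\rho(m)=\tfrac12\big(|m+1|^{2H}-2|m|^{2H}+|m-1|^{2H}\big).
$$
Put $\mu(x)=d^{-1}\sum_i\max\{x^i,0\}$. In this section $x_0$ is deterministic, $L\to\infty$, and
$$
\begin{gathered}
0<H<\tfrac12,\qquad \sigma(t)=\max\{t,st\},\quad 0\le s\le1,\\
\lambda=L^{-\beta+o(1)},\quad \beta>0,\qquad d=L^{a+o(1)},\quad a\ge0,\qquad \mu(x_0)\ge\nu_0\|x_0\|>0,
\end{gathered}\tag{2.1}
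$$
with $H,s,\beta,a,\nu_0$ fixed. Define
$$
h=\max\{H,\tfrac14\},\qquad \beta_*=\frac{ah}{1-2h},\qquad f(t)=\big(\tfrac12\sigma^2\big)'(t)=\max\{t,s^2t\}.
$$
The functions $\sigma$ and $f$ are 1-Lipschitz. They satisfy $s_*|\sigma|\le|f|\le|\sigma|$, where $s_*=s$ if $s>0$ and $s_*=1$ if $s=0$. Let $\Phi_t$ be the flow of $\dot x=-f(x)/2$. It multiplies positive coordinates by $e^{-t/2}$ and negative coordinates by $e^{-s^2t/2}$.

**Theorem 2.1 (Collapse and explosion).** Assume (2.1). The following hold, with $o(\cdot)$ understood in probability.

1. If $\beta_*<\beta<(1-a)/2$, then
$$
\max_{k\le L}\|x_k-\Phi_{\lambda^2k/d}(x_0)\|=o(\|x_0\|),
\qquad
\frac{s_*^2}{2}-o(1)\le\frac{d}{\lambda^2L}\log\frac{\|\sigma(x_0)\|}{\|\sigma(x_L)\|}\le\frac12+o(1).
$$
2. If $\beta<\min\{h,\beta_*\}$, then
$$
\log\frac{\|x_L\|}{\|x_0\|}=L^{1-\beta/h+o(1)}.
$$
3. In the remaining region $\beta>\max\{h,(1-a)/2\}$, we have $\max_{k\le L}\|x_k-x_0\|=o(\|x_0\|)$.

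These regions and their boundaries cover all pairs $(a,\beta)$. The first is nonempty exactly when $a<1-2h$, and in it $\lambda^2L/d\to\infty$.

The letters $c,C$ denote positive constants independent of $L$. We write $A\lesssim B$ or $A=\tilde O(B)$ if $A$ has size at most $(\log L)^CB$ for large $L$. An event has *overwhelming probability* if its complement has probability $O(L^{-K})$ for every $K$. All such bounds below are uniform in their indices, so polynomially many may be imposed together.

We use the following standard bounds, each valid with overwhelming probability. A vector $g$ with independent $N(0,v)$ coordinates satisfies $\|g\|\lesssim\sqrt v$, and $|\langle y,g\rangle|\lesssim\|y\|\sqrt{v/d}$ for $y$ independent of $g$. A $d\times d$ matrix with independent $N(0,v/d)$ entries has operator norm $\lesssim\sqrt v$.

### 2.2 An Edge Representation of the Weights

The covariance $\rho$ is a weighted graph Laplacian on $\mathbb Z$. The first lemma replaces it by a Laplacian of finite range, up to a small independent remainder. We call a pair of integers $j<k$ an *edge*.

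**Lemma 2.2.** For each integer $n\ge1$ there are $c_m\ge0$, with $c_m=0$ for $m>n$, such that the weights can be realized as
$$
V_k=E_k+\sum_{l>k}\sqrt{c_{l-k}}\,\zeta_{kl}-\sum_{j<k}\sqrt{c_{k-j}}\,\zeta_{jk}. \tag{2.2}
$$
Here the $\zeta_{jk}$ are independent matrices with independent $N(0,1/d)$ entries. The sequence $(E_k)$ is independent of them, and each $E_k$ has independent centered Gaussian entries of a common variance at most $Cn^{2H-2}/d$. With $\tau_m=\sum_{l\ge m}c_l$ and $\gamma(m)=2\sum_{l\le m}\tau_l$,
$$
\gamma(m)\le m^{2H},\qquad \tau_m\le\tfrac12m^{2H-1},\qquad 1-\gamma(1)\le Cn^{2H-2}. \tag{2.3}
$$
For large $n$ we also have $c_1\ge c$, and $\tau_m\ge cm^{2H-1}$ for $m\le n/2$.

*Proof.* Let $\psi$ be the fourfold self-convolution of $\mathbf 1_{[-1/4,1/4]}$, normalized by $\psi(0)=1$. It is even, $C^2$, positive definite, supported in $[-1,1]$ and strictly decreasing on $[0,1]$. Set
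$$
C_\psi=\int_0^\infty y^{-2H}|\psi'(y)|\,dy,\qquad
\chi(z)=\frac1{C_\psi}\int_z^\infty y^{-2H}|\psi'(y)|\,dy,\qquad
\gamma(t)=\int_0^t2Hy^{2H-1}\chi(y/n)\,dy .
$$
Then $\gamma$ is concave, nondecreasing and constant on $[n,\infty)$. Differentiating in $t$ and changing variables verifies
$$
t^{2H}-\gamma(t)=\frac{2H}{C_\psi}\int_n^\infty y^{2H-1}\big(1-\psi(t/y)\big)\,dy\le Ct^2n^{2H-2}.
$$
Since $\psi$ is positive definite, this difference is the increment variance of a Gaussian process with stationary increments. Let the entries of $\sqrt d\,E_k$ be the unit increments of independent copies of that process.

Put $\tau_m=(\gamma(m)-\gamma(m-1))/2$ and $c_m=\tau_m-\tau_{m+1}\ge0$. An entry of the edge sum in (2.2), multiplied by $\sqrt d$, has variance $2\tau_1$ and covariance $-c_m$ at lag $m$. Its sum over $m$ consecutive layers therefore has variance $\gamma(m)$. This proves (2.2).

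Concavity gives $\gamma'(m)/2\le\tau_m\le\gamma(m)/(2m)$, which yields the bounds on $\tau_m$. Finally, $c_1=\gamma(1)-\gamma(2)/2\to1-2^{2H-1}>0$. ∎

We always take $n\le L$. From (2.3), $h\ge H$ and $4h\ge1$ we obtain
$$
\sum_{m\le\ell}mc_m\le\ell^{2h},\qquad \sum_mc_m(m/n)^{2h}\lesssim n^{2h-1}, \tag{2.4}
$$
the second by summing over dyadic ranges of $m$.

Set $x_k=x_0$ for $k<0$, and define
$$
u_k=\sigma(x_k),\qquad r_k=\|u_k\|,\qquad e_k=u_k/r_k .
$$
If $r_k=0$, let $e_k$ be a fixed unit vector.

**Lemma 2.3.** There are independent standard Gaussian vectors $g_{jk}$ and $z_k$, independent of $E=(E_k)$, such that for $k\ge0$,
$$
x_{k+1}-x_k=\lambda\Big[r_k\xi_k+\tfrac12\sum_{j<k}\sqrt{c_{k-j}}\,r_k\|e_j-e_k\|^2g_{jk}+b_kz_k+E_ku_k\Big], \tag{2.5}
$$
where
$$
\xi_k=\sum_{l>k}\sqrt{c_{l-k}}\,g_{kl}-\sum_{j<k}\sqrt{c_{k-j}}\,g_{jk},\qquad
b_k^2=\sum_{j<k}c_{k-j}\big(r_k^2-\langle e_j,u_k\rangle^2\big).
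$$
Moreover, $b_k^2\le\sum_{j<k}c_{k-j}\|u_k-u_j\|^2$, and $x_k$ is measurable for the $\sigma$-field $\mathcal F_k$ generated by $E$ and all $g_{jl},z_j$ with $j<k$.

*Proof.* Define $g_{jk}=\zeta_{jk}e_j$ and
$$
b_kz_k=-\sum_{j<k}\sqrt{c_{k-j}}\,\zeta_{jk}\big(u_k-\langle e_j,u_k\rangle e_j\big),
$$
using an auxiliary Gaussian vector when $b_k=0$. Then (2.5) follows from (2.2) and $\langle e_j,u_k\rangle=r_k(1-\frac12\|e_j-e_k\|^2)$.

We argue by induction on $k$. Given $\mathcal F_k$, the matrices $\zeta_{jl}$ with $l\ge k$ are independent. Those with $j\ge k$ have their original law. Those with $j<k$ have been observed only on $e_j$, and keep their original law on $e_j^\perp$. Hence $(g_{kl})_{l>k}$ and $z_k$ are independent standard Gaussian vectors, independent of $\mathcal F_k$. The matrices entering $z_k$ are never used again, so the same description holds at step $k+1$.

The bound on $b_k$ holds because $r_k^2-\langle e_j,u_k\rangle^2$ is the squared distance from $u_k$ to $\mathbb Re_j$. ∎

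### 2.3 Gaussian Width Estimates

The coefficients of $g_{jk}$ in (2.5) depend on $g_{jk}$, so we need estimates that are uniform in the coefficients. Let $G=(G^1,\dots,G^d)$ consist of independent isonormal Gaussian processes on a separable Hilbert space. The *width* of a deterministic set $\Theta$ is $\mathcal W(\Theta)=\mathbb E\sup_{\theta\in\Theta}|G^1(\theta)|$.

**Lemma 2.4.** With overwhelming probability, for all $\theta\in\Theta$,
$$
\big|\,\|G(\theta)\|-|\theta|\,\big|+\big|\mu(x_0+G(\theta))-\mathbb E\,\mu(x_0+|\theta|g)\big|\lesssim \mathcal W(\Theta)/\sqrt d,
$$
where the expectation is over a standard Gaussian vector $g$.

*Proof.* Let $R=\sup_\Theta|\theta|$, so that $R\le C\mathcal W(\Theta)$. The matrix deviation inequality (Liaw et al., 2017) states that the supremum of the first term is at most $C(\mathcal W(\Theta)+tR)/\sqrt d$ with probability at least $1-2e^{-t^2}$.

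By symmetrization and the contraction principle for 1-Lipschitz functions (Ledoux and Talagrand, 1991), the supremum of the second term has mean at most $C\mathcal W(\Theta)/\sqrt d$. It is an $(R/\sqrt d)$-Lipschitz function of the underlying Gaussians, so Gaussian concentration gives the same tail bound. Take $t=\log L$. ∎

For a Hilbert-valued sequence $v$ on an integer interval $I$ of length at most $3m$, put
$$
[v]_m=\max_j\|v_j\|+\max_{j\ne k}\frac{\|v_j-v_k\|}{(|j-k|/m)^h}.
$$

**Lemma 2.5.** Let $\mathcal E$ be a set of edges in $I$, with total weight $c(\mathcal E)=\sum_{(j,k)\in\mathcal E}c_{k-j}$. The set of arrays $\big(\sqrt{c_{k-j}}\langle v_j,v'_k\rangle\big)_{(j,k)\in\mathcal E}$ with $[v]_m,[v']_m\le1$ has width at most $Cm^{1/2-h}\sqrt{c(\mathcal E)}$.

*Proof.* Take nested partitions of $I$ into cells of dyadic lengths $l\le6m$. Telescoping the values at left endpoints gives $v=\sum_lv^l$, where $v^l$ is constant on the cells of length $l$ and $\|v^l_j\|\le C(l/m)^h$. Decompose $v'$ in the same way.

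Grothendieck's inequality states that $|\sum a_{jk}\langle y_j,y_k'\rangle|\le2\max\sum a_{jk}\epsilon_j\epsilon'_k$ for vectors in the unit ball of a Hilbert space, the maximum being over signs. Apply it to the matrix of cell sums. The contribution of the pair $(l,l')$ is at most
$$
C(l/m)^h(l'/m)^h\max_{\epsilon,\epsilon'}\sum_{\mathcal E}\sqrt{c_{k-j}}\,g^1_{jk}\,\epsilon_j\epsilon'_k,
$$
with signs constant on cells. This is a maximum of at most $2^{Cm/\min\{l,l'\}}$ centered Gaussians of variance $c(\mathcal E)$. The mean of the maximum is at most $C\sqrt{c(\mathcal E)\,m/\min\{l,l'\}}$. Sum over $l,l'$, using $0<h<1/2$. ∎

**Lemma 2.6.** Let $\ell=q-p\le n$. Consider real sequences $\varphi$ on $[p,q)$ and vector sequences $v$ on $[p-n,q)$ with
$$
|\varphi_k|\le1,\qquad|\varphi_j-\varphi_k|\le(|j-k|/n)^{1/2},\qquad\|v_j-v_k\|\le(|j-k|/n)^h,
$$
and the linear combinations of the $g_{jk}$ given by
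$$
S_1(\varphi)=\sum_{k=p}^{q-1}\varphi_k\xi_k,\qquad
S_2(\varphi,v)=\sum_{k=p}^{q-1}\sum_{j<k}\sqrt{c_{k-j}}\,\varphi_k\|v_j-v_k\|^2g_{jk}.
$$
Both sets of coefficient arrays have width $\lesssim\sqrt\ell$. With overwhelming probability, uniformly over these sequences,
$$
\|S_1(\varphi-\varphi_p)\|+\|S_2(\varphi,v)\|\lesssim\big(n^h+\sqrt{n/d}\big)\sqrt{\ell/n}. \tag{2.6}
$$

*Proof.* Write $\varphi=\varphi_p+\sum_m\varphi^m$ over dyadic $m\le\ell$, with $\varphi^m$ constant on cells of length $m$ and bounded by $C\sqrt{m/n}$. The sum of $\xi^1_k$ over such a cell has variance at most $m^{2h}$. The width for $S_1$ is therefore at most
$$
\ell^h+C\sum_m(\ell/m)\sqrt{m/n}\,m^h\le C\sqrt\ell .
$$

For $S_2$, fix a dyadic $m\le n$ and cut $[p,q)$ into $\lceil\ell/m\rceil$ intervals $I'$ of length at most $\min\{m,\ell\}$. The edges with $k\in I'$, $m\le k-j<2m$ and $k-j\le n$ have total weight at most $|I'|m^{2h-1}$. They lie in an interval $I\subset[p-n,q)$ of length at most $3m$.

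Extend $\varphi$ by $\varphi_p$ to the left of $p$, and let $\bar v=v-v_{\min I}$. On $I$ we have $[\varphi]_m\le C$ and $[\bar v]_m\le C(m/n)^h$, and
$$
\varphi_k\|v_j-v_k\|^2=\|\bar v_j\|^2\varphi_k+\varphi_k\|\bar v_k\|^2-2\langle\bar v_j,\varphi_k\bar v_k\rangle .
$$
The norm $[\cdot]_m$ is submultiplicative, so Lemma 2.5 applies to each term. These edges contribute width at most $C(m/n)^{2h}\sqrt{|I'|}\le C\sqrt{m|I'|/n}$, because $2h\ge1/2$. The sum over $I'$ is at most $C\sqrt\ell$, and there are $O(\log L)$ values of $m$.

By (2.3) and (2.4), the squared coefficient norm of $S_1(\varphi-\varphi_p)$ is at most
$$
\gamma(\ell)\,\ell/n+\ell\sum_{m<\ell}c_m\,m/n\le2\ell n^{2h-1}.
$$
The two terms come from edges with one and with two endpoints in $[p,q)$. For $S_2$ the squared norm is at most $\ell\sum_mc_m(m/n)^{4h}\lesssim\ell n^{2h-1}$. Lemma 2.4 now gives (2.6). ∎

### 2.4 Second-Order Expansion over a Block of Layers

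**Proposition 2.7.** Let $N\le L$ be such that $\varepsilon=\lambda N^h$ and $\kappa=\lambda^2N/d$ are bounded by a fixed negative power of $L$. Put $\eta=\varepsilon^{1/2}+\kappa^{3/4}$. With overwhelming probability, for all $0\le p\le q\le L$ with $\ell=q-p\le N$,
$$
\|x_q-x_p\|\le2\eta(\ell/N)^hr_p, \tag{2.7}
$$
$$
|r_q-r_p|\lesssim(\eta+\sqrt\kappa)\sqrt{\ell/N}\,r_p, \tag{2.8}
$$
$$
\Big\|x_q-x_p+\frac{\lambda^2\ell}{2d}f(x_p)\Big\|\lesssim(\varepsilon+\eta\sqrt\kappa)\,r_p. \tag{2.9}
$$

*Proof.* Use Lemma 2.3 with $n=N$. Write $f_k=f(x_k)$ and $B_{pq}=\sum_{k=p}^{q-1}\xi_k$. We show by induction on $t$ that
$$
\|x_q-x_p-\lambda r_pB_{pq}\|\le\eta\sqrt{\ell/N}\,r_p\qquad(q\le t,\ \ell\le N). \tag{2.10}
$$
The case $t=0$ is trivial. The Gaussian bounds used below are polynomially many and are defined without reference to the induction. We work on their intersection.

*Step 1: increments of the state.* Assume (2.10). Since $\lambda\|B_{pq}\|\lesssim\varepsilon(\ell/N)^h$, we obtain (2.7) for $q\le t$. In particular $r_k>0$ for $k\le t$. For $j,k\le t$ with $|j-k|\le3N$, it follows that
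$$
\tfrac12\le r_j/r_k\le2,\qquad \|x_j-x_k\|/r_k+\|e_j-e_k\|\le C\eta(|j-k|/N)^h. \tag{2.11}
$$

*Step 2: increments of the norm.* Because $f$ is 1-Lipschitz and $2h\ge1/2$,
$$
|r_p(r_q-r_p)-\langle f_p,x_q-x_p\rangle|\le\|x_q-x_p\|^2\le4\eta^2\sqrt{\ell/N}\,r_p^2 .
$$
Together with (2.10) and $\|f_p\|\le r_p$, this gives $r_q-r_p=\lambda\langle f_p,B_{pq}\rangle+O(\eta\sqrt{\ell/N}\,r_p)$.

Fix $p'\in[p-2N,p-N]$. For dyadic $m\le N$, let $B^m_{pq}$ be the part of $B_{pq}$ carried by edges with length in $[m,2m)$. Its coordinates have variance at most $2\ell\tau_m\le\ell m^{2h-1}$. It is independent of $\mathcal F_{p_m}$, where $p_m=p-\min\{2m,N\}\ge p'$. Cauchy–Schwarz and this independence give, respectively,
$$
\lambda|\langle f_p-f_{p_m},B^m_{pq}\rangle|\lesssim\lambda\eta(m/N)^h\sqrt{\ell m^{2h-1}}\,r_p\le\eta\varepsilon\sqrt{\ell/N}\,r_p,
$$
$$
\lambda|\langle f_{p_m}-f_{p'},B^m_{pq}\rangle|\lesssim\lambda\eta\sqrt{\ell/d}\,r_p=\eta\sqrt\kappa\sqrt{\ell/N}\,r_p .
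$$
Summing over $m$,
$$
r_q-r_p=\lambda\langle f_{p'},B_{pq}\rangle+\tilde O\big(\eta\sqrt{\ell/N}\,r_p\big). \tag{2.12}
$$
Since $B_{pq}$ is independent of $f_{p'}$, the first term is $\tilde O(\lambda\sqrt{\ell/d}\,r_p)$. This proves (2.8) for $q\le t$.

*Step 3: closing the induction.* Let $q\le t+1$. Summing (2.5) gives $x_q-x_p-\lambda r_pB_{pq}=Q_1+Q_2+Q_3+Q_4$, where
$$
Q_1=\lambda S_1(r-r_p),\quad Q_2=\tfrac\lambda2S_2(r,e),\quad Q_3=\lambda\sum_{k=p}^{q-1}b_kz_k,\quad Q_4=\lambda\sum_{k=p}^{q-1}E_ku_k .
$$
Only states of index at most $t$ occur on the right. By (2.6), homogeneity, (2.8) and (2.11),
$$
\|Q_1\|\lesssim(\eta+\sqrt\kappa)(\varepsilon+\sqrt\kappa)\sqrt{\ell/N}\,r_p,\qquad
\|Q_2\|\lesssim\eta^2(\varepsilon+\sqrt\kappa)\sqrt{\ell/N}\,r_p .
$$
By (2.4) and (2.11), $b_k\le N^{h-1/2}r_p$. Hence $Q_3$ agrees with the martingale in which $b_k$ is truncated at this level. Given $\mathcal F_p$, each coordinate of that martingale is subgaussian with variance proxy $\lambda^2\ell N^{2h-1}r_p^2$. Also $\|E_k\|_{\rm op}\lesssim N^{h-1}$. Thus
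$$
\|Q_3\|+\|Q_4\|\lesssim\varepsilon\sqrt{\ell/N}\,r_p .
$$
The total factor $\varepsilon+(\eta+\sqrt\kappa)(\varepsilon+\sqrt\kappa)$ is smaller than $\eta$ by a power of $L$. This proves (2.10) for $t+1$.

*Step 4: the quadratic term.* Take $p'=p-N$. By (2.12), applied to subintervals of $[p,q]$,
$$
r_k-r_p=\lambda\langle f_{p'},B_{pk}\rangle+\varphi_k,\qquad \varphi_p=0,\qquad|\varphi_j-\varphi_k|\lesssim\eta r_p\sqrt{|j-k|/N}.
$$
Apply (2.6) to $\varphi$, and use the bounds on $Q_2,Q_3,Q_4$ and $B_{pq}$. We obtain
$$
x_q-x_p=\lambda^2\sum_{k=p}^{q-1}\langle f_{p'},B_{pk}\rangle\xi_k+\tilde O\big((\varepsilon+\eta\sqrt\kappa)r_p\big).
$$

Condition on $\mathcal F_{p'}$, and set $\bar\xi_k=\sqrt d\,\langle f_{p'},\xi_k\rangle/\|f_{p'}\|$ and $\bar B_k=\sum_{j=p}^{k-1}\bar\xi_j$. The sequence $\bar\xi$ has the law of one coordinate of $\xi$, whose covariance matrix has norm at most $4\tau_1\le2$. It is independent of the components of $\xi$ orthogonal to $f_{p'}$. The orthogonal part of the displayed sum therefore has norm
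$$
\lesssim\lambda^2d^{-1/2}\Big(\sum_k\bar B_k^2\Big)^{1/2}r_p\lesssim\varepsilon\sqrt\kappa\,r_p .
$$
The parallel part is
$$
\frac{\lambda^2}{d}\sum_k\bar B_k\bar\xi_k\,f_{p'}=\frac{\lambda^2}{2d}\Big(\bar B_q^2-\sum_k\bar\xi_k^2\Big)f_{p'} .
$$
Here $\lambda^2\bar B_q^2\lesssim\varepsilon^2$. Gaussian concentration and (2.3) give $\sum_k\bar\xi_k^2=\ell+\tilde O(\sqrt N)$, and $\lambda^2\sqrt N\le\varepsilon^2$. Finally, replacing $f_{p'}$ by $f_p$ costs $O(\kappa\eta r_p)$. This proves (2.9). ∎

### 2.5 A Renewal Inequality for Growth

**Proposition 2.8.** If $\beta<\min\{h,\beta_*\}$, then with overwhelming probability
$$
\|x_L\|\ge c\exp(c\lambda^{1/h}L)\,\|x_0\| .
$$

*Proof.* Put $n_0=\lambda^{-1/h}$. By the hypothesis, every sufficiently small $\delta>0$ satisfies
$$
L^{2\delta}\le n_0\le L^{1-3\delta},\qquad\lambda^2n_0/d\le L^{-20\delta}
$$
for large $L$. With a large constant $K$ to be chosen, let
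$$
N=\lfloor n_0L^{-\delta}\rfloor,\qquad n_1=\lceil Kn_0\rceil,\qquad n=\lceil n_0L^{2\delta}\rceil . \tag{2.13}
$$
Proposition 2.7 applies to this $N$. Its conclusions concern only the trajectory, so they remain valid when we realize the weights with range $n$, as we now do. Let $R_t=\max_{k<t}r_k$. For all $j,k<t$,
$$
|r_j-r_k|\le R_t\sqrt{|j-k|/N},\qquad\|e_j-e_k\|\le2(|j-k|/N)^h. \tag{2.14}
$$
These follow from (2.7) and (2.8) when $|j-k|\le N$, and are trivial otherwise.

*Step 1: Gaussian approximation.* Fix $1\le t\le L$ and let $p=\max\{t-n,0\}$. For $k\ge p$, generate $b_kz_k$ as the increment of an independent $d$-dimensional Brownian motion between the times $\sum_{p\le j<k}b_j^2$ and $\sum_{p\le j\le k}b_j^2$. By the strong Markov property, this preserves the joint law of $E$, $(g_{jk})$ and the trajectory.

Let $G$ be the isonormal process formed by the $g_{jk}$ and this Brownian motion. Summing (2.5) gives
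$$
x_t=x_0+G(\theta_t)+(x_p-x_0)+\lambda\sum_{k=p}^{t-1}E_ku_k
$$
for a random coefficient $\theta_t$. With $\tilde u_k=u_k\mathbf 1_{\{p\le k<t\}}$,
$$
|\theta_t|^2=\lambda^2\sum_{j<k}c_{k-j}\|\tilde u_j-\tilde u_k\|^2 . \tag{2.15}
$$
Indeed, apart from the factor $\lambda^2c_{k-j}$, an edge inside $[p,t)$ contributes
$$
(r_j-\langle e_j,u_k\rangle)^2+r_k^2-\langle e_j,u_k\rangle^2=\|u_j-u_k\|^2 .
$$
An edge with only one endpoint $i$ in $[p,t)$ contributes $r_i^2$.

Suppose $R_t\le R$. The Brownian time used is then at most $nR^2$. By (2.14) and Lemma 2.6, $\theta_t$ lies in a deterministic set of width
$$
\lesssim\lambda(n/N)^{3/2}\sqrt n\,R\lesssim L^{-4\delta}\sqrt d\,R .
$$
Apply Lemma 2.4 for each $R=2^ir_0$, $0\le i\le L$. One of these values lies in $[R_t,2R_t]$, by (2.7).

Put $A_t=\|x_0\|+|\theta_t|$ and $A_0=\|x_0\|$. Jensen's inequality and the Lipschitz property of $\mu$ give
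$$
\mathbb E\,\mu(x_0+vg)\ge\max\{\mu(x_0),\,v/\sqrt{2\pi}-\|x_0\|\}\ge2\nu(\|x_0\|+v)
$$
for all $v\ge0$, where $\nu>0$ depends only on $\nu_0$. Since $\|x_{k+1}-x_k\|\le r_k$ by (2.7), we conclude that for all $t\le L$,
$$
2\nu A_t-\Delta_t\le\mu(x_t)\le r_t\le\|x_t\|\le A_t+\Delta_t, \tag{2.16}
$$
where
$$
\Delta_t\lesssim L^{-4\delta}R_t+\sum_{0\le k<t-n}r_k+\lambda n^{h-1}\sum_{0\le k<t}r_k .
$$

*Step 2: the renewal inequality.* We prove by induction that
$$
\nu A_k\le\mu(x_k)\le r_k\le2A_k . \tag{2.17}
$$
This holds for $k=0$. Assume it for $k<t$. We claim that, if $K$ is large, then
$$
A_{t'}^2\ge\frac8{n_1}\sum_{\max\{t'-2n_1,0\}\le k<t'-1}A_k^2\qquad(t'\le t). \tag{2.18}
$$

If $H\ge1/4$, keep in (2.15) the edges from these $k$ to points $l\ge t'$. For each $k$ their weight is at least $\tau_{2n_1}\ge cn_1^{2H-1}$. Since $\lambda^2n_1^{2H}\ge K^{2H}$ and $r_k\ge\nu A_k$, the claim follows.

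If $H<1/4$, keep the edges $(k,k+1)$. Since $\lambda^4n_1\ge K$, it suffices to show that with overwhelming probability
$$
\mu(x_k)\ge\nu r_k/2\quad\Longrightarrow\quad\|u_{k+1}-u_k\|\ge c\lambda r_k .
$$
Let $\alpha$ be the fraction of coordinates with $x_k^i\ge\lambda r_k$. Then $\mu(x_k)\le\lambda r_k+\sqrt\alpha\,r_k$, so $\alpha\ge\nu^2/16$. Given $\mathcal F_k$, the coordinates of $x_{k+1}-x_k$ are independent Gaussians of variance at least $\lambda^2\tau_1r_k^2\ge\lambda^2r_k^2/4$. Whatever its mean, each exceeds $\lambda r_k/2$ in absolute value with probability at least $0.3$. When this happens at one of the counted coordinates, $|u_{k+1}^i-u_k^i|\ge\lambda r_k/2$. Chernoff's bound proves the implication, because $\beta<\beta_*$ forces $a>0$.

*Step 3: absorbing the error.* Fix $0\le k<t$. For $k<t'\le\min\{k+n_1,t\}$ we have $A_{t'}\ge c\sqrt{N/n_1}\,r_k$. If $k\ge N$, this follows by keeping the indices $j\in[k-N,k)$ in (2.18), for which $A_j\ge r_j/2\ge r_k/4$. If $k<N$, it follows from $r_k\le2\|x_0\|$.

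By (2.18), a lower bound for $A$ on an interval $(k',k'+n_1]$ implies twice that bound on the next interval of the same length, up to time $t$. Hence
$$
r_k\le C\sqrt{n_1/N}\;2^{-(t-k)/n_1}A_t .
$$
Since $\lambda n^{h-1}n_1\le CL^{-\delta}$, this gives
$$
\Delta_t\lesssim L^{\delta/2}\big(L^{-4\delta}+L\,2^{-n/n_1}+L^{-\delta}\big)A_t .
$$
Thus $\Delta_t=o(A_t)$ uniformly in $t$, and (2.16) yields (2.17) at time $t$.

Finally, apply the doubling property starting from $A_k\ge\|x_0\|$. It gives $\|x_L\|\ge\nu A_L\ge\nu2^{L/n_1-1}\|x_0\|$. ∎

### 2.6 Completion of the Proof

For statement 1 of Theorem 2.1, take $N=\lfloor L^{-\delta}d/\lambda^2\rfloor$ with $\delta>0$ small. Then $N\to\infty$, $L/N\to\infty$ and $\kappa\sim L^{-\delta}$. Moreover,
$$
\varepsilon\le\lambda^{1-2h}d^h=L^{-(1-2h)(\beta-\beta_*)+o(1)}\le\kappa^2 .
$$
The error in (2.9) is therefore $\tilde O(\kappa^{5/4}r_p)$. Uniformly in $p$,
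$$
x_{p+N}=x_p-\tfrac\kappa2f(x_p)+o(\kappa r_p),\qquad r_{p+N}^2=r_p^2-\kappa\|f(x_p)\|^2+o(\kappa r_p^2).
$$
Iterating the second identity, with $s_*r_p\le\|f(x_p)\|\le r_p$, proves the stated decay rate. It also gives $\sum_i\kappa r_{iN}\le Cr_0$.

Next, $\|\Phi_t(x)-x+\frac t2f(x)\|\le t^2\|f(x)\|$. So on a full or partial block starting at $iN$, the network differs from the flow started at $x_{iN}$ by $o(\kappa r_{iN})$. The flow is 1-Lipschitz, and these errors sum to $o(r_0)$.

For statement 2, the lower bound is Proposition 2.8. With $N$ as in (2.13), inequality (2.7) shows that $\|x_k\|$ at most doubles over $N$ layers. Hence $\log(\|x_L\|/\|x_0\|)\le L^{1-\beta/h+\delta+o(1)}$ for every small $\delta$.

Statement 3 is (2.7) with $N=L$. Theorem 2.1 is proved. ∎

**Corollary 2.9.** Fix $d$ and an input with a positive coordinate. For every $H<1/2$ and $0<\beta<1/2$, the output converges in probability to $0$ if $s>0$, and to the coordinatewise minimum $\min\{x_0,0\}$ if $s=0$.

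*Proof.* Apply statement 1 with $a=0$. ∎

For comparison, take $s\ge1/\sqrt2$ and $d\ge9$. With independent weights, the same networks explode for every $\beta<1/2$ (Marion et al., 2025).

### 2.7 Where the Thresholds Come From

This subsection is interpretation and is not used in the proofs.

An edge adds $\lambda\zeta u_j$ to the state at layer $j$ and subtracts $\lambda\zeta u_k$ at layer $k$, up to its weight. The residue $\lambda\zeta(u_j-u_k)$ has a mean, because $u_k$ depends on $\zeta$. This is the Wong–Zakai correction, and it contracts at rate $\lambda^2/d$. The residue also fluctuates, and for short edges the fluctuation adds energy at rate $\lambda^4$. Edges that have not yet closed add energy $\lambda^2m^{2H}$ over $m$ layers, which corresponds to the rate $\lambda^{1/H}$. The larger growth rate is $\lambda^{1/h}$, and it balances the contraction at $\lambda=d^{-h/(1-2h)}$.

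For a tangent vector, the residue contains $\sigma'(x_j)-\sigma'(x_k)$. A fraction of order $\lambda$ of the neurons changes sign at each layer, so the energy rate is $\lambda^3$ in place of $\lambda^4$. The next two sections make this precise.

## 3 Backpropagation in Gaussian Coordinates

From now on $0\le s<1$, $d\ge L^2$ and $\lambda=L^{-\beta+o(1)}$ with $\beta>0$. The input $x_0$ and the readout $\omega$ are standard Gaussian vectors, independent of each other and of the weights. Put $D_k=\operatorname{diag}\sigma'(x_k)$, with $\sigma'(0)=s$. The gradient of $\omega\cdot x_L$ with respect to $x_0$ is $J^\top\omega$, where
$$
J=(I+\lambda V_{L-1}D_{L-1})\cdots(I+\lambda V_0D_0).
$$

Like Marion et al. (2025), we pass to forward-mode differentiation. Let $y_0$ be another independent standard Gaussian vector, and set
$$
w_k=D_ky_k,\qquad y_{k+1}=y_k+\lambda V_kw_k .
$$
A matrix and its transpose have the same singular values. Hence $\|J^\top\omega\|$ has the law of $\|y_L\|$, and $\|J^\top\omega-\omega\|$ has the law of $\|y_L-y_0\|$.

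No truncation is needed here, and we now write $c_m=-\rho(m)$ for $m\ge1$. Then $0<c_m\le Cm^{2H-2}$ and $\sum_{m\in\mathbb Z}\rho(m)=0$. Expanding squares gives, for any vectors $v_k$,
$$
\sum_{p\le j,k<q}\rho(k-j)\langle v_j,v_k\rangle=\sum_{p\le j<k<q}c_{k-j}\|v_j-v_k\|^2+\sum_{p\le k<q}\varpi_k\|v_k\|^2, \tag{3.1}
$$
where $\varpi_k=\sum_{j\notin[p,q)}c_{|k-j|}\ge0$ and $\sum_k\varpi_k=(q-p)^{2H}$.

**Lemma 3.1.** There are a $d\times(2L+2)$ matrix $Z$ with independent standard Gaussian entries and random vectors $\mathbf x_k,\mathbf y_k\in\mathbb R^{2L+2}$ such that $x_k=Z\mathbf x_k$ and $y_k=Z\mathbf y_k$. The vectors $\mathbf x_0,\mathbf y_0$ are orthonormal. The increments $\Delta\mathbf x_k=\mathbf x_{k+1}-\mathbf x_k$ and $\Delta\mathbf y_k=\mathbf y_{k+1}-\mathbf y_k$ are orthogonal to both, and
$$
\begin{aligned}
\Delta\mathbf x_j\cdot\Delta\mathbf x_k&=\lambda^2\rho(k-j)\langle u_j,u_k\rangle,\\
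\Delta\mathbf y_j\cdot\Delta\mathbf y_k&=\lambda^2\rho(k-j)\langle w_j,w_k\rangle,\\
\Delta\mathbf y_j\cdot\Delta\mathbf x_k&=\lambda^2\rho(k-j)\langle w_j,u_k\rangle .
\end{aligned}
$$

*Proof.* Give $\mathbb R^L\otimes\mathbb R^d$ the inner product $(\mathbf 1_j\otimes v,\mathbf 1_k\otimes v')=\rho(k-j)\langle v,v'\rangle$. The coordinates of the linear map $\mathbf 1_k\otimes v\mapsto V_kv$ are independent isonormal processes. The recursions evaluate this map successively at the $2L$ vectors $\lambda\mathbf 1_k\otimes u_k$ and $\lambda\mathbf 1_k\otimes w_k$.

Apply Gram–Schmidt to these vectors, inserting a new orthogonal unit vector whenever one is linearly dependent on its predecessors. Each resulting unit vector is determined by $x_0,y_0$ and the earlier evaluations, and is orthogonal to the earlier unit vectors. The evaluations at these unit vectors are therefore independent standard Gaussian vectors. Together with $x_0,y_0$ they form the columns of $Z$. The Gram–Schmidt coefficients are the increments. ∎

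The coefficients depend on $Z$, so we again need a uniform estimate. Put
$$
D(\mathbf x)=\operatorname{diag}\sigma'(Z\mathbf x),\qquad\bar s=\frac{1+s^2}2<1,\qquad\epsilon_L=L^{-1/2}\log^3L .
$$

**Lemma 3.2.** With probability tending to one, for all nonzero $\mathbf x,\mathbf x',\mathbf y$,
$$
\|Z\mathbf y\|^2=(1+O(\epsilon_L))|\mathbf y|^2,\qquad\|D(\mathbf x)Z\mathbf y\|^2=(\bar s+O(\epsilon_L))|\mathbf y|^2, \tag{3.2}
$$
$$
\|(D(\mathbf x)-D(\mathbf x'))Z\mathbf y\|^2=\frac{(1-s)^2\vartheta}{\pi}\big(|\mathbf y|^2+O(|\mathbf y^\parallel|^2)\big)+O(\epsilon_L|\mathbf y|^2). \tag{3.3}
$$
Here $\vartheta$ is the angle between $\mathbf x$ and $\mathbf x'$, and $\mathbf y^\parallel$ is the projection of $\mathbf y$ on their span.

*Proof.* Take $|\mathbf y|=1$. The first estimate follows from the matrix deviation inequality on the unit sphere, whose width is $O(\sqrt L)$.

Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^{2L+2}$. Let $W$ be the whole space, a half-space $\{\mathbf g\cdot\mathbf x>0\}$, or the symmetric difference of two such half-spaces. The sets $W\cap\{(\mathbf g\cdot\mathbf y)^2>t\}$ are Boolean combinations of four half-spaces, so they form a class of VC dimension $O(L)$. For a class of VC dimension $v$, the expected uniform error of the empirical measure of $d$ samples is at most $C\sqrt{v/d}$ (Vershynin, 2018, Section 8.3). With probability tending to one, the error for the rows of $Z$ is thus at most $L^{-1/2}\log L$.

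Integrating over $0\le t\le\log^2L$ shows that the empirical mean of $\min\{(\mathbf g\cdot\mathbf y)^2,\log^2L\}\mathbf 1_W$ is uniformly within $\epsilon_L$ of its expectation. The part removed by truncation has empirical mean $O(\epsilon_L)$, as one sees by comparing the whole-space case with the first estimate. Its expectation is also $O(\epsilon_L)$.

It remains to compute $\mathbb E[(\mathbf g\cdot\mathbf y)^2\mathbf 1_W]$. For a half-space it equals $1/2$ by symmetry. A symmetric difference has probability $\vartheta/\pi$ and depends only on the direction of the projection of $\mathbf g$ on the span of $\mathbf x,\mathbf x'$. The orthogonal part of $\mathbf y$ contributes $(1-|\mathbf y^\parallel|^2)\vartheta/\pi$. The cross term vanishes, and the parallel part contributes at most $2|\mathbf y^\parallel|^2\vartheta/\pi$. ∎

## 4 Threshold Theorem for Gradients

For $H<1/3$, define the finite positive constant
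$$
\Gamma=\Gamma_0\sum_{m\ge1}|\rho(m)|\,m^H,\qquad\Gamma_0=\frac{(1-s)^2}{\pi}\sqrt{\frac{1+s^2}{2}} .
$$

**Theorem 4.1 (Gradient threshold).** In the setting of Section 3, the following hold in probability.

1. If $\beta>\max\{H,1/3\}$, then $\|J^\top\omega-\omega\|\to0$.
2. If $\beta<\max\{H,1/3\}$, then $\|J^\top\omega\|\to\infty$.
3. If $\beta>h$, then $\max_{k\le L}\|x_k-x_0\|\to0$. If in addition $\beta\le1/3$, which requires $H<1/3$, then
$$
\log\|J^\top\omega\|^2=(\Gamma+o(1))\,\lambda^3L+o(1).
$$

*Proof.* We work on the event of Lemma 3.2, so the argument is deterministic. Define the nondecreasing sequences
$$
U_t=1+\lambda^2\sum_{0\le j<k<t}c_{k-j}\|u_j-u_k\|^2,\qquad P_t=1+\lambda^2\sum_{0\le j<k<t}c_{k-j}\|w_j-w_k\|^2 .
$$
Fix a horizon $T\le L$ with $T\to\infty$ such that $\lambda T^h$ is bounded by a negative power of $L$. If $\beta>h$, we may take $T=L$. Put
$$
\varrho_U=\max_{k<T}\frac{U_{k+1}-U_k}{U_k},\qquad\varrho_P=\max_{k<T}\frac{P_{k+1}-P_k}{P_k},\qquad\Lambda=\lambda^4T^{4h-1}.
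$$
We use the elementary bounds
$$
\sum_{m\le T}mc_m\le CT^{2H},\qquad\sum_{m\le T}m^{2H}c_m\lesssim T^{4h-1},\qquad\sum_{m\le T}\sqrt m\,c_m\lesssim T^{2h-1/2}. \tag{4.1}
$$

*Step 1: norms and increments.* Since $u_k=D_kx_k$, (3.2) gives $\|u_k\|^2=(\bar s+o(1))|\mathbf x_k|^2$ and $\|w_k\|^2=(\bar s+o(1))|\mathbf y_k|^2$. By Lemma 3.1 and (3.1),
$$
U_t\le|\mathbf x_t|^2\le U_t+\lambda^2t^{2H}\max_{k<t}|\mathbf x_k|^2 ,
$$
and likewise for $P_t$ and $\mathbf y_t$. By monotonicity, uniformly in $t\le T$,
$$
|\mathbf x_t|^2=(1+o(1))U_t,\qquad|\mathbf y_t|^2=(1+o(1))P_t . \tag{4.2}
$$
For $j<k\le T$ and $m=k-j$, apply (3.1) on $[j,k)$. For $u$, the first sum times $\lambda^2$ is at most $U_k-U_j\le m\varrho_UU_k$, and similarly for $w$. Thus
$$
|\mathbf x_k-\mathbf x_j|^2\le(m\varrho_U+\lambda^2m^{2H})U_k,\qquad|\mathbf y_k-\mathbf y_j|^2\le(m\varrho_P+\lambda^2m^{2H})P_k . \tag{4.3}
$$

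*Step 2: the forward pass.* We have $\|u_k-u_j\|^2\le2|\mathbf x_k-\mathbf x_j|^2$. By (4.3),
$$
\varrho_U\le2\lambda^2\sum_{m\le T}c_m(m\varrho_U+\lambda^2m^{2H}),
$$
so (4.1) gives $\varrho_U\lesssim\Lambda$. Since $T\Lambda=(\lambda T^h)^4$, we get $U_T=1+o(1)$. Hence $|\mathbf x_k-\mathbf x_0|^2=|\mathbf x_k|^2-1=o(1)$ uniformly in $k\le T$. This proves the first claim of statement 3.

Identity (3.1) now yields
$$
0\le|\mathbf x_k-\mathbf x_j|^2-(\bar s+o(1))\lambda^2m^{2H}\le2m\varrho_U . \tag{4.4}
$$
The vector $\mathbf x_k-\mathbf x_j$ is orthogonal to $\mathbf x_0$. So $\mathbf x_j$ and $(\mathbf x_k-\mathbf x_j)/|\mathbf x_k-\mathbf x_j|$ are orthonormal up to $o(1)$, and the angle between $\mathbf x_j$ and $\mathbf x_k$ is $(1+o(1))|\mathbf x_k-\mathbf x_j|$.

*Step 3: sign changes.* Since $\mathbf y_j\perp\mathbf x_0$, we have $\mathbf y_j\cdot\mathbf x_j=o(|\mathbf y_j|)$. By Lemma 3.1 and (4.2),
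$$
|\mathbf y_j\cdot(\mathbf x_k-\mathbf x_j)|\le\lambda^2\sum_{0\le l<j}\ \sum_{j\le l'<k}c_{l'-l}\|w_l\|\,\|u_{l'}\|\le C\lambda^2m^{2H}|\mathbf y_j| .
$$
By (4.4), this is $o(|\mathbf x_k-\mathbf x_j|\,|\mathbf y_j|)$. The projection of $\mathbf y_j$ on the span of $\mathbf x_j,\mathbf x_k$ is therefore $o(|\mathbf y_j|)$. From (3.3), uniformly in $j<k\le T$,
$$
\|(D_k-D_j)y_j\|^2=\Big[(\Gamma_0+o(1))\lambda m^H+O\big(\sqrt{m\varrho_U}+\epsilon_L\big)\Big]P_j . \tag{4.5}
$$
Moreover,
$$
w_k-w_j=(D_k-D_j)y_j+D_k(y_k-y_j),\qquad\|D_k(y_k-y_j)\|^2\le2(m\varrho_P+\lambda^2m^{2H})P_k . \tag{4.6}
$$
Insert these estimates in $P_{k+1}-P_k=\lambda^2\sum_{j<k}c_{k-j}\|w_k-w_j\|^2$. By (4.1), the terms containing $\varrho_P$ total $o(\varrho_P)P_k$ and can be absorbed. We obtain
$$
\varrho_P\le C\lambda^3\sum_{m\le T}m^{3H-2}+\tilde O\big(\Lambda+\lambda^2L^{-1/2}\big). \tag{4.7}
$$

If $\beta>\max\{H,1/3\}$ and $T=L$, then
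$$
L\varrho_P\lesssim\big(\lambda L^{\max\{H,1/3\}}\big)^3+(\lambda L^h)^4+\lambda^2L^{1/2},
$$
which is bounded by a negative power of $L$. Hence $|\mathbf y_L-\mathbf y_0|^2=|\mathbf y_L|^2-1\to0$, proving statement 1.

*Step 4: the exact rate.* Suppose $H<1/3$ and $\beta\le1/3$. Then $4h-1<h$, so both $\Lambda$ and $\lambda^2L^{-1/2}$ are smaller than $\lambda^3$ by a power of $L$. By (4.7), $\varrho_P=O(\lambda^3)$.

Fix $M$. For $m\le M$ we have $P_j=(1+o(1))P_k$, and (4.5) and (4.6) give
$$
\|w_k-w_j\|^2=(\Gamma_0+o(1))\lambda m^HP_k .
$$
The estimates leading to (4.7) show that the terms with $m>M$ contribute at most $(CM^{3H-1}+o(1))\lambda^3P_k$ to $P_{k+1}-P_k$. Uniformly in $M\le k<T$, therefore,
$$
\frac{P_{k+1}-P_k}{P_k}=\lambda^3\big(\Gamma+O(M^{3H-1})+o(1)\big).
$$
Sum the logarithms of $P_{k+1}/P_k$ and let $M$ be arbitrarily large. This gives
$$
\log P_T=(\Gamma+o(1))\lambda^3T . \tag{4.8}
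$$
For $\beta>h$ we take $T=L$, and (4.2) completes statement 3.

*Step 5: all larger scales.* If $H<1/3$ and $\beta<1/3$, choose $T=\lfloor L^b\rfloor$ with $3\beta<b<\min\{1,\beta/h\}$. Then $|\mathbf y_L|^2\ge P_L\ge P_T\to\infty$ by (4.8).

If $H\ge1/3$ and $\beta<H$, keep only the last sum in (3.1). Since $|\mathbf y_k|\ge1$ for all $k$, we get $|\mathbf y_L|^2\ge\frac13\lambda^2L^{2H}\to\infty$. In both cases (3.2) gives statement 2. ∎

For $H<1/3$, statements 2 and 3 leave no exponent $\beta$ with both a nontrivial forward pass and bounded gradients. For example, take ReLU, $H\le1/4$ and $\lambda=L^{-0.3}$. Every hidden state then converges to the input, while the squared gradient norm is $\exp((\Gamma+o(1))L^{0.1})$.

## 5 Conclusion

Negative correlation across layers replaces the single transition of a randomly initialized residual network by several. A finite-width Wong–Zakai correction creates a collapse phase, and outside the identity regime explosion begins only at $\lambda=d^{-h/(1-2h)}$. In wide networks, the kink of the activation gives the gradient its own critical exponent $\max\{H,1/3\}$. Stability of the forward pass therefore does not certify such an initialization.

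The results concern blocks with one random matrix. They do not cover blocks with a second random matrix inside the activation, which Marion et al. also use in their experiments, or the blow-up conjecture for $H>1/2$. We have also not treated the boundaries between the regions of Theorem 2.1, or gradients at widths below $L^2$.
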